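# Approximating Minimum Dominating Set with Log-Star Awake Rounds in the Sleeping LOCAL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often nodes must wake up to approximate a *Minimum Dominating Set (MDS)* in the sleeping LOCAL model, where message size and local computation are unbounded. Ji, Pai, and Pemmaraju (2026) obtained an $O(\log\Delta)$-approximation with $O(\log\Delta)$ awake rounds. They asked whether $o(\log\Delta)$ awake rounds are possible within $\operatorname{polylog} n$ rounds, even with unbounded messages.

We give a randomized $O(\log\Delta)$-approximation, in expectation, with $\operatorname{polylog} n$ rounds and worst-case awake complexity $O(1+\log^*n-\log^*\Delta)$. This is a *constant* whenever $\Delta$ is at least a fixed iterated logarithm of $n$. The same bounds hold for the ratio $O(\log^{(t)}\Delta)$, for every fixed $t$.

We also prove a matching lower bound, valid for any number of rounds, when $\Delta$ is large and the ratio is at most a small constant times $\log\Delta$. Thus, for fixed $t\ge2$ and large $\Delta$, the awake complexity of $\log^{(t)}\Delta$-approximate MDS is $\Theta(1+\log^*n-\log^*\Delta)$.

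**Keywords:** minimum dominating set, sleeping LOCAL, awake complexity, sparse partitions

## 1 Introduction

A *dominating set* of an $n$-vertex graph $G=(V,E)$ is a set that meets every closed neighborhood $N^+(v)$. We write $\mathrm{OPT}$ for its minimum size and $\Delta\le n$ for an upper bound on $|N^+(v)|$. In the LOCAL model, an $O(\log\Delta)$-approximation takes $O(\log n)$ rounds, and any polylogarithmic approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds on some graphs [16].

The sleeping model [7] measures energy by charging a node only for the rounds in which it is awake. With unbounded messages, $O(\log n)$ awake rounds solve every problem, in polynomially many rounds [5].

Two recent algorithms approximate MDS with short messages and polylogarithmically many rounds. Ghaffari and Yeoh [12] obtain ratio $\tilde O(\log^2n)$ with $O(\log n\log\log n)$ awake rounds. Ji, Pai, and Pemmaraju [13] obtain ratio $O(\log\Delta)$ with $O(\log\Delta)$ awake rounds. They also show how to save awake rounds by giving up approximation quality. They leave open whether $o(\log\Delta)$ awake rounds suffice for ratio $O(\log\Delta)$, even in the sleeping LOCAL model, and whether any lower bound can be proved.

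> **Core Question:** When bandwidth is not a constraint, how much energy does it take to approximate MDS well?

### 1.1 The Sleeping Model

Computation proceeds in synchronous rounds. Nodes have distinct identifiers in $[n^3]$ and private randomness, and they know $n$ and $\Delta$. All nodes are awake in round 1. An awake node sends messages, receives the messages of its awake neighbors, and chooses its next awake round. Messages to sleeping nodes are lost. Messages and local computation are unrestricted.

The *awake complexity* is the largest number of awake rounds of any node in any execution. Algorithms must always output a dominating set, and approximation ratios hold in expectation.

We write $\log^{(t)}$ for the $t$-fold iterated binary logarithm, and
$$\ell(x)=1+\max\{0,\ \log^*n-\log^*x\}.$$

### 1.2 Our results

**Theorem 1.** *For every integer $1\le t\le\log^*\Delta$, there is a randomized sleeping LOCAL algorithm that computes an $O(t+\log^{(t)}\Delta)$-approximate dominating set in expectation, in $\operatorname{polylog} n$ rounds, with awake complexity $O(t^2+t\,\ell(\Delta))$.*

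For $t=1$ we get ratio $O(\log\Delta)$ with $O(\log^*n)$ awake rounds. This answers the sleeping LOCAL version of the question in [13] whenever $\log\Delta=\omega(\log^*n)$. Using the bound $\Delta=n$, constantly many awake rounds give ratio $O(\log^{(t)}n)$ on all graphs, for every fixed $t$. At the other end, $O((\log^*n)^2)$ awake rounds give ratio $O(\log^*\Delta)$.

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $\Delta$, every randomized sleeping LOCAL algorithm with expected ratio at most $c\log\Delta$ has awake complexity at least $(\log^*n-\log^*\Delta)/3-O(1)$, regardless of its round complexity.*

Fix $t\ge2$ and let $\Delta$ be large. Theorem 2, together with Theorem 1 for $t+1$, shows that ratio $\log^{(t)}\Delta$ has awake complexity exactly $\Theta(\ell(\Delta))$.

Our algorithm uses large messages and solves NP-hard subproblems locally. The exponent in its round complexity is large. It does not settle the CONGEST version of the question.

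### 1.3 Challenges and ideas

We partition the vertices into classes and let each class dominate itself optimally. If every closed neighborhood meets at most $K$ classes, this gives a $K$-approximation. Partitions with this property are called *sparse* [14, 9].

**Challenge 1: Clusters grow through sleeping nodes.** Clustering by random shifts [17] requires a node to be awake when a cluster reaches it. Like the estimators of [13], our nodes instead act at a random time fixed in advance. A node then misses most passing clusters, but it is unlikely to miss *many* clusters better than its own. Two such passes give a sparse partition.

**Challenge 2: Small degrees allow few time slots.** Sampling in a graph of degree $d$ supports only about $d$ steps of growth. We show that either clusters stop growing within this time, or random walks spread over exponentially many nodes. In the second case, a sparse sample of the walks forms a minor of exponentially larger degree, on which we recurse. This is where $\log^*n$ comes from.

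**Challenge 3: The minor only helps on average.** It leaves a fraction of the nodes unserved, and those nodes cannot afford to try again. We repeat the construction on disjoint random samples. Each repetition has an outcome with a very short description, so what it achieves on its sample also holds for the nodes that slept.

### 1.4 Other related work

Solving covering problems inside clusters is standard in the LOCAL model [16]. Simulating cluster graphs with constant awake overhead is due to [5, 4]. Our entropy arguments adapt the entropy method for random walks [6] and an analysis of the cut-matching game [15]. Hierarchies of graphs embedded by random walks were used for routing in [11].

Awake lower bounds are known for minimum spanning tree [3], and for *exact* MDS with short messages [8]. Our lower bound ends with a comparison of two locally tree-like graphs, as in [1].

## 2 Awake-efficient sparse partitions

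We assume that $n$ and $\Delta$ exceed a large constant, since otherwise we may output $V$. The parameters $k$ and $\Lambda$ are integers between a large absolute constant and $\operatorname{polylog} n$. Every subroutine runs for a fixed, polylogarithmic number of rounds.

### 2.1 Virtual graphs and gathering

Each node of a *virtual graph* is run by a rooted tree of $G$, its *support*. Supports have polylogarithmic depth. Supports of adjacent nodes intersect or are joined by an edge. Each vertex lies in $O(1)$ supports, so there are $O(n)$ nodes.

Broadcast and convergecast in a known tree cost $O(1)$ awake rounds, because a vertex can wake according to its depth [5, 4]. A virtual round therefore costs $O(1)$ awake rounds for the supports of awake nodes, and nothing for the others.

When a connected set of nodes becomes a new node, its root collects the union of their supports and distributes a breadth-first tree. Thus awake overheads never multiply. If the sets are disjoint, the overlap of supports does not grow. We nest constructions with overlapping sets only a bounded number of times.

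Every *label* below is the name of a node, and it reaches its holders through messages of the subroutine that computes it. Replay that subroutine's communication backward and then forward, with every vertex forwarding all it knows. The named node then collects the data of its label class and returns answers. This *gathering* costs twice as much as the subroutine.

**Theorem 3 (Sparse partition).** *Let $H$ be a virtual graph with $N$ nodes and maximum degree at most $2^k$. In $O(\ell(k))$ awake rounds we can label its nodes so that, in expectation, at most $2^{-k}N$ closed neighborhoods contain more than $k^{c_1}$ labels. Here $c_1\ge7$ is an absolute constant. For $k\ge\log n$, the bound $k^{c_1}$ can be replaced by $k^{210}$.*

This section proves the theorem for $k\ge\log n$. The general case also needs Section 5.

### 2.2 Ranking by random shifts

A *relay system with parameter $k$* is a virtual graph of *players* and *relays*. Each relay has a list of at most $k$ adjacent players. Two players in a common list are *partners*, and each player has at most $2^k$ partners. A relay with two players may simply be an edge, simulated by its ends.

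Each pair of partners designates one common relay. In an *opening*, every relay independently picks at most one ordered pair from its list, each with probability $k^{-2}$. A pair is *open* if its designated relay picked it.

Set $T=13k$, $J=8k$, and $\rho=k^{10}$.

**Algorithm 1: Rank**

1. Each player $z$ draws a uniform *system* in $[J]$ and a uniform *color* in $\mathbb Z_T$. Together these form its *type*. It also draws a *shift* $\delta_z\in\{0,\dots,T-1\}$ with probability proportional to $2^{-\delta_z}$. It is a *seed* if $\delta_z\ge T-2$.
2. Draw an opening. There is an arc $y\to x$ if $(y,x)$ is open, both players have the same system, and the color of $x$ is that of $y$ plus one.
3. The *height* of $x$ is $\max_z(\delta_z-\operatorname{dist}(z,x))$, with distances measured along arcs. Player $x$ joins the *cluster* of the maximizing $z$.
4. Player $x$ also joins the *cell* of the nearest seed at distance less than $T$, if there is one. In Steps 3 and 4, ties are broken by name.
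5. A player is *rich* if, in every system, at least $k\rho$ of its partners lie in cells. A player is *marked* if it or one of its partners is rich.

To implement Steps 3 and 4, cycle twice through the colors. When its color comes up, a player sends its best candidates along its arcs. Every directed path with fewer than $T$ arcs is traversed in order, and each player and relay wakes $O(1)$ times. Clusters and cells are spanned by shortest-path trees of depth less than $T$.

**Lemma 4 (Ranking).** *Fix a player $x$. With probability at least $1-2^{-3k}$, either $x$ is rich, or $x$ and its partners of at least its height lie in at most $k^{14}$ clusters.*

*Proof.* An *approach* is a directed path with fewer than $T$ arcs that avoids $x$, ends at a partner of $x$, and contains no other partner of $x$. Its type is the type of its last player. Its *value* is the shift of its first player minus its length. No arc of an approach uses a relay whose list contains $x$, since the tail of that arc would be a partner.

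Let $\nu^*_\sigma$ be the largest number of player-disjoint approaches of type $\sigma$ that start at seeds. Define $\nu_{\sigma,a}$ in the same way for approaches that start at non-seeds and have value at least $a$.

Changing the choices of one player or relay changes either quantity by at most one. Each approach is certified by the choices of at most $2T$ players and relays. With $m=k^{11}$, Lemma 10 shows that each such quantity $\nu$ satisfies
$$\min\{\Pr[\nu\le m],\ \Pr[\nu\ge2m]\}\le\varepsilon:=e^{-m/(32T)}.\tag{1}$$

*Seeds.* Permuting systems and rotating colors shows that the law of $\nu^*_\sigma$ does not depend on $\sigma$. By (1), except with probability $JT\varepsilon$, either all $\nu^*_\sigma<2m$ or all $\nu^*_\sigma>m$. In the second case $x$ is rich.

*Non-seeds.* Let $\mathcal E_{\sigma,a}$ be the event that some approach of type $\sigma$ and value at least $a+2$ ends at a player $y$ with $(y,x)$ open. Its probability does not depend on $\sigma$, and it is independent of the type of $x$. If it holds for the type preceding that of $x$, then $x$ has height greater than $a$. Hence
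$$\Pr[\operatorname{height}(x)=a]\le\Pr[\neg\mathcal E_{\sigma,a}].$$

Now perturb the random choices. Resample every relay whose list contains $x$. Independently, move each shift up by 2 with probability $1/8$ or down by 2 with probability $1/2$, ignoring moves out of range. By detailed balance, this preserves the distribution.

Suppose that $\nu_{\sigma,a}>m$ before the perturbation. At least $m/k$ of the disjoint approaches end at partners with distinct designated relays to $x$. Each of these becomes a witness for $\mathcal E_{\sigma,a}$ independently with probability $1/(8k^2)$. Therefore
$$\Pr[\neg\mathcal E_{\sigma,a}]\le\Pr[\nu_{\sigma,a}\le m]+e^{-m/(8k^3)}.$$
Together with (1), this gives
$$\Pr[\operatorname{height}(x)=a\text{ and }\nu_{\sigma,a}\ge2m]\le\varepsilon+e^{-m/(8k^3)}.$$

*Counting clusters.* Let $a$ be the height of $x$. Consider a cluster, not centered at $x$, that contains a partner of height at least $a$. Its tree path to that partner, stopped at the first partner it meets, is an approach of value at least $a$. Different clusters give disjoint approaches. Take a union bound over $\sigma$ and $a$. Except with probability $2^{-3k}$, either $x$ is rich or there are at most $1+4mJT\le k^{14}$ clusters. ∎

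Marked players are handled separately.

**Lemma 5 (Marked players).** *After Rank on $P$ players, the marked players can be labeled in $O(\ell(k))$ awake rounds. In expectation, at most $2^{-3k}P$ players see more than $k^{c_0}$ labels among themselves and their partners, where $c_0$ is an absolute constant. For $k\ge\log n$, the bound $k^{c_0}$ can be replaced by $0$.*

A player is a seed with probability at most $2^{2-T}$. If $k\ge\log n$, then with probability at least $1-2^{-3k}$ there is no seed, and so nobody is marked. In this case it suffices to let marked players use their own names. Section 5 proves the case $k<\log n$.

### 2.3 From ranking to a partition

*Proof of Theorem 3.*

*First pass.* Take the nodes of $H$ as players and its edges as relays. Apply Rank and Lemma 5. Marked nodes keep the resulting labels.

Every non-rich node $v$ forms the list $L(v)$ of clusters that contain a node of $N^+(v)$ of at least its own height. It truncates the list to $k'=k^{14}$ entries. Call $v$ *faulty* if it violates the bound of Lemma 4 or Lemma 5.

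Let $e$ be unmarked and $h\in N^+(e)$. Then neither is rich. If neither is faulty, the cluster of the higher one lies in $L(e)\cap L(h)$.

*Second pass.* Take the first-pass clusters as players, and the unmarked nodes with their lists as relays. A cluster appears in $2^{O(k^2)}$ lists, so this is a relay system with parameter $k'$. Apply Rank and Lemma 5 again, and define faulty players in the same way.

If $L(e)$ contains a marked player, then $e$ takes the label of such a player. Otherwise $e$ takes the name of the second-pass cluster of the highest player in $L(e)$. The relays whose lists contain a given non-faulty player receive at most $k'^{\,c_0}+k'^{\,14}$ labels.

*Counting labels.* Suppose that $N^+(h)$ has no faulty node and that $L(h)$, if defined, has no faulty player. Then $N^+(h)$ contains at most
$$k^{c_0}+k'\,(k'^{\,c_0}+k'^{\,14})$$
labels. For $k\ge\log n$, the bound is $k'^{\,15}=k^{210}$.

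A faulty node spoils at most $2^k+1$ nodes $h$, and a faulty player spoils at most $2^{k'}$. By Lemmas 4 and 5, the expected number spoiled is at most $2^{-k}N$. ∎

## 3 Averaging and lifting

Call a family of walks *accessible* if all their starting nodes can, in parallel, exchange messages with all nodes on their walks in $O(1)$ awake rounds.

### 3.1 Small clusters or spreading walks

**Lemma 6 (Averaging).** *Let $H$ be a virtual graph with $N$ nodes and maximum degree at most $d\le\operatorname{polylog} n$, and let $2\le\tau\le d\le s$. In $O(1)$ awake rounds we can compute an edge set $X$ and give each node a label or the value $\bot$, such that:*

1. *$\mathbb E|X|=O((\tau\log s)^5N)$.*
2. *If $n_u$ is the number of different values in the closed neighborhood of $u$ in $H-X$, then $\mathbb E\sum_u(n_u-1)\le N/\tau$. Each label is held by $d^{O(\tau\log s)}$ nodes.*
3. *Each $\bot$-node $u$ knows a distribution $P_u$ on accessible walks from $u$ of length at most $d^{10}$. Every endpoint has probability at most $32/s$. For every node $x$, we have $\sum_uP_u[\text{the walk visits }x]\le4d^7$.*

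*Proof.* Let $r=\lceil C\tau\log s\rceil$ for a large constant $C$. Set $\gamma=0.1/(r+1)$, $K=\lceil24/\gamma^2\rceil$, and $\eta=1/s$.

*The process.* Divide $[0,1)$ into $K$ equal windows. Each node $u$ has two registers $a_u^0,a_u^1$ that hold distributions on nodes. At the start of each window, both are reset to the point mass at $u$. Write $p_u=(a_u^0+a_u^1)/2$.

Each node $v$ *fires* once, at a uniform time $t_v\in[0,1)$. It picks a uniform bit $i$, and every neighbor $u$ sets $a_u^i\gets p_v$.

Thus $p_u(t)$ is the endpoint law of the following *backward walk*. Choose one of the two registers uniformly. If it has not been written in this window, stop. Otherwise move to its last writer $v$ and continue from time $t_v$.

Call a node *fresh* if it has not yet fired in the current window. Given the history of this window alone, all fresh nodes fire at the same rate, which lies in $[1,2]$.

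*Neighbors have similar distributions.* Define
$$\psi(p)=\big(\sqrt{p_x+\eta}-\sqrt\eta\big)_x,\qquad h(p)=\sum_xp_x\ln\frac{1+\eta}{p_x+\eta}\in[0,\ln(1+s)].$$
Let $Q_u=\|\psi(a^0_u)-\psi(a^1_u)\|^2$ and $Z_{uv}=\|\psi(p_u)-\psi(p_v)\|^2$, using Euclidean norms. Both are at most 2, because $\|\psi(p)-\psi(p')\|^2\le\|p-p'\|_1$.

The summand of $h$ has second derivative at most $-1/(p_x+\eta)$. For $a\le b$, its midpoint gap is therefore at least
$$\frac{(b-a)^2}{8(b+\eta)}\ge\frac18\big(\sqrt{b+\eta}-\sqrt{a+\eta}\big)^2.$$
Hence $h(p_u)\ge\frac12(h(a_u^0)+h(a_u^1))+Q_u/8$. Also, each coordinate of $\psi(p_u)$ lies between those of $\psi(a_u^0)$ and $\psi(a_u^1)$. So $\sum_i\|\psi(p_v)-\psi(a_u^i)\|^2\ge Z_{uv}$.

Put $\phi_u=h(a_u^0)+h(a_u^1)+Q_u/8$. By these two inequalities, the firing of a neighbor $v$ increases $\phi_u$ in expectation by at least
$$h(p_v)-h(p_u)+Z_{uv}/16.$$
Consider $\sum_u\phi_u$, with each term frozen when its node fires. In its drift, the terms $h(p_v)-h(p_u)$ cancel over ordered pairs of fresh neighbors. The sum is nonnegative and $O(N\log s)$.

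Let $Y_{uv}$ be the integral of $Z_{uv}$ over the times when both ends are fresh. Summing over windows gives
$$\mathbb E\sum_{uv}Y_{uv}=O(KN\log s),\qquad\int_0^1Z_{uv}\,dt\le Y_{uv}+4/K.\tag{2}$$

*Loads are small.* Fix $x$. Let $g_u(t)$ be the probability that the backward walk from $u$ at time $t$ visits $x$, and let $\lambda_x=\sup_t\sum_ug_u(t)$. Only the window in which $x$ fires matters. From time $t_x$ on, consider
$$R=\sum_{u\text{ fresh}}g_u+\sum_{v\text{ not fresh}}g_v(t_v).$$
Initially $R\le d$. A firing of $v$ changes $g_u$ at each fresh neighbor by $(g_v-g_u)/2$ in expectation, so $R$ is a martingale.

Its jumps are at most $d/2$. Their expected absolute sizes, summed over fresh $v$, are at most $dR$. Hence $\mathbb ER^2$ grows at rate at most $d^3$, and it is at most $2d^3$ at the end of the window. Each firing writes at most $d$ registers, so $\lambda_x$ is at most $d$ times the final value of $R$. Thus
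$$\mathbb E\lambda_x^2\le2d^5.\tag{3}$$

*Implementation.* Neighbors exchange their times and bits. Divide $[0,1)$ into $d^{10}$ slots, one per round. A node is *blocked* if a neighbor fires in its slot.

An unblocked node wakes in the slots of the last writers of its two registers before it fires. It wakes again in its own slot and forwards all it knows. After one final exchange, every node knows all its backward walks that avoid blocked nodes. Replaying this schedule shows that these walks are accessible.

From now on, start backward walks at a uniform time. Let $\kappa_u$ be the probability that the walk from $u$ visits a blocked node. A node is blocked with probability at most $d^{-9}$. By (3) and Cauchy–Schwarz, $\mathbb E\sum_u\kappa_u=O(N/d^2)$.

Let $\tilde p_u(t)\le p_u(t)$ count only walks that avoid blocked nodes. Define $\Psi_u=(\psi(\tilde p_u(t)))_t\in L^2([0,1);\ell_2)$. Put the edge $uv$ in $X$ if $\|\Psi_u-\Psi_v\|>\gamma$. We have
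$$\|\Psi_u-\Psi_v\|^2\le3\,(4/K+Y_{uv}+\kappa_u+\kappa_v).$$
By (2) and Markov's inequality, the expected number of these edges is $O(r^4N\log s)$.

*Labels.* Let $\beta=1/(8\tau)$. Each node $x$ draws an exponential shift of rate $\beta$, capped at $r$. As in [17], the *center* of $u$ is the node $x$ that maximizes its shift minus $\operatorname{dist}_{H-X}(x,u)$, with ties broken by name. Node $u$ takes the label $x$ if $\|\Psi_x\|\ge0.4$, and takes $\bot$ otherwise. Label classes have radius at most $r$, and $\bot$-nodes have $\|\Psi_u\|<0.5$.

If $\|\Psi_u\|<0.3$, then $u$ and its neighbors in $H-X$ all take $\bot$.

Otherwise, let $B_u$ be the ball of radius $r+1$ around $u$ in $H-X$. Every $w\in B_u$ satisfies $\langle\Psi_u,\Psi_w\rangle\ge0.06$. So $u$ and $w$ have accessible walks with a common endpoint. Node $u$ learns $B_u$ and its shifts through these endpoints, in $O(1)$ awake rounds.

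Since $\psi(p)_x\le p_x\sqrt s/2$, we have $\sum_{u,w}\langle\Psi_u,\Psi_w\rangle\le\frac s4\sum_x\lambda_x^2$. Hence these balls satisfy $\mathbb E\sum_u|B_u|=O(sd^5N)$.

The center of a neighbor of $u$ comes within 2 of the maximum at $u$. For uncapped shifts, memorylessness shows that a node does so with at most $e^{2\beta}$ times its probability of attaining the maximum. The cap affects $B_u$ with probability at most $|B_u|e^{-\beta r}$. Therefore
$$\mathbb E\sum_u(n_u-1)\le(e^{2\beta}-1)N+O(sd^6e^{-\beta r}N)\le N/\tau.$$

*Walks.* If $p_x\ge8\eta$, then $\psi(p)_x^2\ge p_x/2$. So, for a $\bot$-node $u$, the entries $\tilde p_u(t)_x\ge8\eta$ have time-averaged mass at most $1/2$. Remove the walks ending at these entries.

Also remove the walks that visit a blocked or *overloaded* node. A node is overloaded if the unblocked walks of all nodes visit it with total probability more than $d^7$. By (3), these last removals lose total mass $O(N/d^2)$ in expectation.

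A $\bot$-node that loses more than $1/4$ in this way takes its own name as its label, and its edges are added to $X$. This adds $O(N)$ edges in expectation. Every other $\bot$-node keeps mass at least $1/4$. Normalizing gives $P_u$. ∎

### 3.2 Lifting to a minor of larger degree

Suppose that some nodes $u$, called *terminals*, know distributions $P_u$ on accessible walks from $u$. A *link* is an accessible path between two distinct terminals $u$ and $v$. Its random *route* consists of two independent *halves*, both starting at $v$. One is the link followed by a walk from $P_u$. The other is a walk from $P_v$.

**Lemma 7 (Lifting).** *Suppose that:*

1. *every route has at most $\Lambda$ nodes;*
2. *for every node, the expected number of links whose route visits it is at most $\Lambda$;*
3. *all walks end in a set of at most $N$ nodes, and under each $P_u$ every endpoint has probability at most $\Lambda^{-200}$.*

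*Then in $O(\ell(\Lambda))$ awake rounds we can label the terminals so that, in expectation, at most $N/\Lambda$ links join different labels.*

*Proof.* By conditions 2 and 3, there are at most $\Lambda N$ links. Set $q=\Lambda^{47}$ and $m=\Lambda^{89}$.

*Sampling.* Each possible endpoint becomes a *center* with probability $1/q$. Each link draws $m$ independent routes. A route is *live* if its ends are two distinct centers.

Two live routes *conflict* if a half of one meets a half of the other. There is one exception: the meeting is harmless if those halves have the same end and the two remaining ends differ. Drop every live route that is in a conflict or has an end shared by more than $q$ live routes.

The expected number of ordered pairs of meeting halves from different routes is at most
$$(2m\Lambda N)\cdot\Lambda\cdot(2m\Lambda)=4m^2\Lambda^3N.$$
Given such a pair, the two remaining ends are independent. The probability that one of them coincides with another of the four ends is at most $5\Lambda^{-200}\le q^{-4}$. Without such a coincidence, a conflict needs four distinct centers, and a shared end needs three. A route dropped for the second reason lies in at least $q$ pairs with a shared end. So the expected number of dropped routes is
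$$O(m^2\Lambda^3N/q^4)=O(N\Lambda^{-7}).$$

*The minor.* Take a surviving route with ends $x$ and $y$. Follow the half of $y$ back from $y$ until it first meets the half of $x$, and continue along that half to $x$, erasing loops. Split this path just before the meeting point, or just after $y$ if the meeting point is $y$. Each part lies in the half of its own end.

For each center, take the union of its parts. These unions are connected, and they are disjoint because no conflicts remain. They are the nodes of a simple virtual graph $H'$ whose edges are the surviving routes. It has maximum degree at most $q$, and at most $N/q$ nodes in expectation. Accessibility lets us build it in $O(1)$ awake rounds.

*Recursion.* Apply Lemma 6 to $H'$ with $d=q$ and $\tau=\Lambda^7$.

If $\Lambda\ge\log n$, take $s=\max\{q,n^2\}$. No distribution on $O(n)$ nodes has all its probabilities at most $32/s$, so there are no $\bot$-nodes.

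Otherwise, set
$$\Lambda'=\max\{\Lambda^{500},\ \min\{2^\Lambda,\lceil\log n\rceil\}\},\qquad s=32\,\Lambda'^{\,200}.$$
Label the $\bot$-nodes by applying the present lemma with parameter $\Lambda'$, using the edges between them as links. Lemma 6(3) provides the hypotheses.

In both cases $\log s=O(\Lambda)$. The expected number of edges of $H'$ that join different labels is
$$\frac Nq\cdot O\!\left(\Lambda^{40}+\frac q\tau+1\right)=O(N\Lambda^{-7}).$$
Centers with no surviving route use their own names. Including the dropped routes, the number $S$ of live routes with differently labeled ends satisfies $\mathbb ES=O(N\Lambda^{-7})$.

*Labeling the terminals.* Let $\pi_u$ be the probability that a walk from $P_u$ ends at a center. Terminal $u$ draws a new walk conditioned on this event and takes the label of its end. If $\pi_u=0$, it uses its own name. By Chebyshev's inequality, $\Pr[\pi_u<1/(2q)]\le4q\Lambda^{-200}$. Links at such terminals contribute $O(N/\Lambda^2)$ in expectation.

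Given the centers and their labels, put
$$\mu=m\sum_{\text{links }uv}\pi_u\pi_v\Pr[u\text{ and }v\text{ take different labels}].$$
This is the expectation $S$ would have if the routes were redrawn with the labels held fixed.

Some 2-coloring of the labels retains at least half of $\mu$, and no 2-coloring increases $S$. Condition on the centers and apply Lemma 11, with $g=1$, to all their 2-colorings. We obtain
$$\mathbb E\mu\le4\,\mathbb ES+4N/q=O(N\Lambda^{-7}).$$
So the remaining links contribute at most $(4q^2/m)\,\mathbb E\mu=O(N/\Lambda^2)$. The total is at most $N/\Lambda$.

*Cost.* The recursion has $O(\ell(\Lambda))$ levels, each costing $O(1)$ awake rounds. A level multiplies the depth of supports by $O(\Lambda)$. Since $\Lambda'\ge\Lambda^{500}$ and the last parameter is polylogarithmic, depths and round counts remain polylogarithmic. ∎

## 4 Degree reduction

Consider a bipartite virtual graph of *items* and *hubs*. A hub *touches* its adjacent items. The graph has *conflict degree* at most $d$ if every item shares a hub with at most $d$ items, counting itself.

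Let each hub choose one of its items as its *host*. Contracting hubs into their hosts gives the *host graph*. Its closed neighborhoods have size at most $d$. The items of a hub lie in the closed neighborhood of its host.

**Lemma 8 (Degree reduction).** *Suppose there are $N$ items, the conflict degree is at most $d$, where $d\ge2$, and $\Lambda\ge(\log d)^6$. In $O(\ell(\Lambda))$ awake rounds we can discard $O(N/\Lambda)$ items and hubs in expectation, and label some of the other items. Among the items and hubs that remain, the following always hold:*

1. *every hub touches at most four labels;*
2. *the unlabeled items have conflict degree at most $\Lambda^{3000}$.*

*Proof.* Let $\Lambda_*=\lceil\log n\rceil^{211}$. We prove the conclusion, with two labels in place of four, in two cases:

- Case I: $\Lambda=\Lambda_*$ and $d$ is arbitrary.
- Case II: $d\le\Lambda_*^{3000}$.

For larger $d$, apply Case I and then apply Case II to the unlabeled items.

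*Step 1: grouping the hubs.* We divide the hubs into groups that can be gathered in $O(1)$ awake rounds. Each group will touch at most $2^\Lambda$ items. The expected number of touching item–group pairs will be at most $\Lambda N$.

In Case I, apply Theorem 3 to the host graph with $k=\lceil2\log n\rceil$. That case of the theorem is already proved. Group the hubs by the labels of their hosts.

In Case II, let $\Lambda_1=\max\{d,\Lambda\}^{11}$. Apply Lemma 6 to the host graph with $\tau=2$ and $s=32\Lambda_1^{200}$. Let $U_1$ consist of the items with a $\bot$-node in their closed neighborhood. Each of them gets a walk distribution by stepping to a fixed such node and continuing with that node's walk.

Link every two items of $U_1$ that share a hub, through its host. Routes have length $O(d^{10})$, and each node has expected load $O(d^9)$. Label $U_1$ by Lemma 7 with parameter $\Lambda_1$, and discard both ends of each link that joins different labels. Every hub now touches at most one label in $U_1$.

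Set $U_1$ aside, and group the hubs of the other items by the labels of their hosts. The expected number of item–group pairs is at most $3N/2+2\,\mathbb E|X|\le\Lambda N$. Each group touches $d^{O(\log s)}\le2^\Lambda$ items.

In both cases, discard the items touched by more than $\Lambda^2$ groups. In expectation there are at most $N/\Lambda$ of them.

*Step 2: mixing.* Each group gathers its hubs and its $M$ remaining items, and computes the following locally.

Give each item $u$ a distribution $p_u$, initially the point mass at $u$. A *far matching* is a set of item pairs, each with a common hub, such that all items and hubs are distinct and each pair's distributions have total variation distance more than $1/4$.

While there is a far matching of size at least $M/\Lambda^3$, replace both distributions of each of its pairs by their average. Then discard the items and hubs of a maximal far matching.

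By Pinsker's inequality, averaging a far pair raises the total entropy by at least $1/16$. The total entropy is at most $M\ln M$, so there are at most $16\Lambda^4$ steps. The procedure has three properties.

- Over all groups, it discards at most $3N/\Lambda$ items and hubs.
- Remaining items that share a remaining hub of the group have distributions at distance at most $1/4$.
- Each $p_u$ is the endpoint law of a lazy walk that uses the matchings in reverse order. All steps are doubly stochastic. So, at each step, the $M$ walks put total mass one on every item and move total mass one across every matched pair.

*Step 3: separating the items.* Put $\eta=\Lambda^{-2600}/2$. An item $u$ is *spread* in a group if at least half of the mass of $p_u$ lies on entries at most $\eta$. Let $U_2$ consist of the remaining items that are spread in some group.

If $u$ is not spread in a group, then $p_u$ puts mass more than $1/2$ on a set of at most $1/\eta$ entries. Any distribution within distance $1/4$ puts mass more than $1/4$ there. By double stochasticity, at most $4/\eta$ items do so. Hence the remaining items outside $U_1\cup U_2$ have conflict degree at most $4\Lambda^2/\eta\le\Lambda^{3000}$. They stay unlabeled.

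*Step 4: labeling $U_2$.* Each $u\in U_2$ picks a group in which it is spread. Let $P_u$ be its walk there, conditioned on ending at an entry at most $\eta$.

Each group now repeats Step 2 from scratch on its items in $U_2$, obtaining distributions $p'_u$. Every pair matched in this second run becomes a link, through its hub.

The walks $P_u$ put load $O(\Lambda^6)$ on each item or hub. Each item or hub lies on $O(\Lambda^6)$ links. All walks and links are accessible by gathering. So Lemma 7 applies in the bipartite graph with parameter $\Lambda^{13}$, and it labels $U_2$.

Discard $u$ if, in some group, $p'_u$ puts mass more than $1/4$ on items with a label different from that of $u$. Each link carries total mass one. So the number discarded is at most four times the number of links joining different labels.

Two remaining items of a group with different labels now have distributions $p'$ at distance at least $1/2$. They therefore share no remaining hub of that group. Every remaining hub touches at most one label in $U_2$. ∎

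## 5 Labeling the marked players

We now prove Lemma 5 for $k<\log n$, which completes the proof of Theorem 3. Condition on the outcome of Rank, and let $Q$ be the number of cells.

### 5.1 The algorithm

In every system, each rich player $y$ fixes $\rho$ *contacts*. These are partners that lie in cells of that system and have distinct designated relays to $y$. Each marked player fixes a rich *anchor*: itself if it is rich, and a partner otherwise.

There are $J$ epochs. Epoch $j$ *selects* and labels some cells of system $j$. Let $f_j(y)$ be the fraction of the system-$j$ contacts of $y$ whose cells are selected. Set
$$\alpha_j=\frac12-\frac{j-1}{4J},\qquad\pi=\frac1{Jk^2},\qquad B=(k+1)T+1.$$

Each player $x$ independently draws an epoch $e(x)\in[J]$, a class $b(x)\in[B]$, and an index $i(x)\in[\rho]$. We also draw four new independent openings. All choices are exchanged at the start.

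**Algorithm 2: Epoch $j$**

1. Each player $z$ with $e(z)=j$ whose cell was selected earlier reports this along its pairs $(z,y)$ of the first opening. A rich $y$ with $e(y)=j$ estimates each earlier $f_i(y)$ by the number of reports from its system-$i$ contacts, divided by $\pi\rho$. It is *active* if all its estimates are at most $\alpha_j-1/(8J)$.
2. An active $y$ takes its system-$j$ contact $z$ with index $i(y)$. It *attaches* to the cell of $z$ if $(y,z)$ is open in the second opening. The *weight* $w$ of a cell is the number of attached rich players. If $w>0$, the cell has class $1+\lfloor\log w\rfloor\le B$.
3. A non-rich marked player $v$ attaches along with its anchor $y$ if $(v,y)$ is open in the third opening.
4. Cells of positive weight, with their attached players, are items. Players $x$ with $e(x)=j$ are hubs. Hub $x$ touches a cell if the cell has class $b(x)$ and an attached player $v$ with $(v,x)$ open in the fourth opening.
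5. The conflict degree is $2^{O(k^2)}$. Apply Lemma 8 with $\Lambda=k^{13}$. Select the items that are not discarded. Unlabeled selected items use their own names.

A hub that is not discarded touches at most $\theta_0=\Lambda^{3000}+4$ labels.

After the last epoch, one exchange tells each rich $y$ which of its contacts lie in selected cells. It is *served* in the first epoch $j$ with $f_j(y)>1/4$. It then takes the cell label of its first system-$j$ contact that lies in a selected cell. An unserved rich player uses its own name. Every marked player takes the label of its anchor.

A player takes part only in its own epoch, the epoch of its system, and the epoch of its anchor. A relay takes part only in the epochs of its five chosen pairs. The awake complexity is therefore $O(\ell(k))$.

### 5.2 Analysis

*The outcome has a short description.* A *scenario* specifies, for every cell, whether it is selected, its class, and a *tag* in $[4^k]$. Tags will stand in for labels. There are $2^{O(kQ)}$ scenarios.

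For a fixed scenario, evaluate Steps 1–4 using its selections and classes. The resulting events about a player depend only on choices within three partner steps of it. So each player's or relay's choices affect the events of at most $2^{4k}$ players.

By Lemma 11, we may bound the probabilities of these events for a fixed scenario and then apply the bounds to the actual one. This loses a factor of two and an additive term
$$\xi=O(k\,2^{4k}Q).$$
Averaged over Rank, $\mathbb EQ\le2^{2-T}P$, and so $\mathbb E\xi\le2^{-8k}P$.

Fix a scenario and condition on $e(y)=j$. Within each earlier system, the contacts of $y$ in selected cells report independently with probability $\pi$. By Hoeffding's inequality, all estimates of $y$ are within $1/(8J)$ of the truth, except with probability $2^{-8k}$.

*Almost all rich players are served.* Let
$$Y_j=\{y\text{ rich}:\ f_i(y)\le\alpha_j\text{ for all }i<j\}.$$
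Since $\alpha_{J+1}=1/4$, the unserved rich players form $Y_{J+1}$.

Let $S_j$ be the total weight in epoch $j$, and let $S'_j$ be the weight of the unselected cells. In a fixed scenario, a rich player attaches in epoch $j$ with probability at most $\pi$. If it lies outside $Y_j$, the probability is at most $2^{-8k}$.

A player of $Y_{j+1}$ in epoch $j$ is active whenever its estimates are accurate. At least half of its system-$j$ contacts lie in unselected cells. So it attaches to an unselected cell with probability at least $\pi/4$. Lemma 11 gives
$$\mathbb ES_j\le2\pi\,\mathbb E|Y_j|+2^{1-8k}P+\xi,\qquad\frac\pi8\,\mathbb E|Y_{j+1}|\le\mathbb ES'_j+\xi.$$

Different classes lie in different components of the item–hub graph, so Lemma 8 holds for each class separately. Weights within a class differ by a factor of at most two. Hence $\mathbb ES'_j\le\mathbb ES_j/32$. Combining the three bounds,
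$$\mathbb E|Y_{j+1}|\le\tfrac12\,\mathbb E|Y_j|+k^{O(1)}(2^{-8k}P+\xi).$$
Since $J=8k$, we get $\mathbb E|Y_{J+1}|\le k^{O(1)}(2^{-8k}P+\xi)$. The name of an unserved player is seen by at most $(2^k+1)^2$ players.

*Almost all players see few labels.* Set $\pi'=1/(2J\rho k^6)$ and $\theta=4B\theta_0/\pi'=k^{O(1)}$. Fix $j$. Call $x$ *crowded* if its marked partners with anchors served in epoch $j$ have more than $\theta$ labels.

A random map from labels to tags is injective on the labels of the partners of a given player with probability at least $1/2$. So the actual cells can be tagged, as a function of their labels, so that at least half of the crowded players see more than $\theta$ tags in this way.

Fix a scenario and a player $x$ that sees more than $\theta$ tags. At least $\theta/B$ of its partners get distinct tags from cells of a single class $b$. With probability $1/(JB)$ we have $e(x)=j$ and $b(x)=b$. Condition on this.

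Take one of these partners $v$, with anchor $y$. All earlier values $f_i(y)$ are at most $1/4\le\alpha_{j+1}$. So $x$ touches the cell that gives $v$ its tag whenever:

- $e(y)=j$, and the estimates of $y$ are accurate;
- $i(y)$ is the right index;
- the at most three required pairs are open.

This has probability at least $\pi'$. Consequently, with probability at least $\pi'/2$, it happens for at least a $\pi'/2$ fraction of these partners. Overall, with probability $k^{-O(1)}$, player $x$ is a hub in epoch $j$ and touches selected cells with more than $\theta_0$ tags.

In the actual execution, only discarded hubs can do so, and their expected number is $O(Q)$. By Lemma 11, the expected number of crowded players is at most $k^{O(1)}(Q+\xi)$.

Finally, sum over $j$ and average over Rank. In expectation, all but $k^{O(1)}2^{-6k}P\le2^{-3k}P$ players see at most $J\theta+1$ labels. This proves Lemma 5. ∎

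## 6 The tradeoff theorem

A *star system* partitions a set $W\subseteq V$ into nonempty *stars*. Each star is dominated by its own center. We regard the stars as items and the vertices of $G$ as hubs. A vertex touches a star if it dominates one of its members.

Every star is touched by a vertex of an optimal dominating set. So a system of conflict degree at most $d$ has at most $d\cdot\mathrm{OPT}$ stars.

**Algorithm 3: LogStar-MDS**

Start with $D=\emptyset$, $W=V$, singleton stars, and $d=\Delta^2$. Run the following stage $t+1$ times, stopping early if $d$ is below a large constant.

1. Apply Theorem 3 to the host graph with $k=\lceil2\log d\rceil$. Each label class gathers and computes a minimum set of vertices of $G$ that dominates its stars. Let $D'$ be the union of these sets.
2. Form new stars by assigning each vertex of $W$ to a vertex of $D'$ that dominates it.
3. Apply Lemma 8 to the new stars with $\Lambda=k^{c_1}$. Add the discarded hubs and the centers of the discarded stars to $D$.
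4. Each label class from Step 3 gathers and adds to $D$ a minimum set that dominates its still undominated vertices.
5. Remove the vertices dominated by $D$ from $W$ and from the stars. Set $d\gets(\log d)^C$, for a large absolute constant $C$.

At the end, add the centers of the remaining stars to $D$.

*Proof of Theorem 1.* The output always dominates $G$. We show that each stage keeps the conflict degree at most $d$ and adds $O(\mathrm{OPT})$ vertices in expectation.

*The intermediate solution.* Call a node of the host graph *bad* if its closed neighborhood contains more than $k^{c_1}$ labels. A label class can be dominated by the optimal vertices that touch it and have non-bad hosts, together with the centers of its stars that lie in closed neighborhoods of bad nodes. Summing over classes,
$$\mathbb E|D'|\le k^{c_1}\mathrm{OPT}+d\cdot2^{-k}\cdot d\,\mathrm{OPT}\le(k^{c_1}+1)\,\mathrm{OPT}.$$

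*The new stars.* A minimum solution for a class uses at most $d$ vertices hosted at any one old star, since these vertices could be replaced by $d$ centers. At most $d$ classes use such vertices. So each old star hosts at most $d^2$ vertices of $D'$.

If two new stars share a hub, the hosts of their centers are within three conflict steps in the old system. The new conflict degree is therefore at most $d^5$, and Lemma 8 applies.

*Cost of a stage.* Step 3 adds $O(\mathbb E|D'|/\Lambda)=O(\mathrm{OPT})$ vertices in expectation. Each optimal vertex either is now in $D$ or touches at most four label classes. So Step 4 adds at most $4\,\mathrm{OPT}$ vertices.

Discarded hubs touch nothing that remains. The remaining stars therefore have conflict degree at most $\Lambda^{3000}\le(\log d)^C$.

*The parameters.* Let $d_j$ be the value of $d$ after $j$ stages. We may assume that a stage runs only if $\log d\ge4C^2$. Induction then gives
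$$\log^{(j+1)}\Delta\le\log d_j\le2C\log^{(j+1)}\Delta.$$
So the final $d$ is either a constant or at most $(\log^{(t+1)}\Delta)^{2C}=O(\log^{(t)}\Delta)$. The remaining centers number at most $d\cdot\mathrm{OPT}$. The expected ratio is $O(t+\log^{(t)}\Delta)$.

Stage $j$ costs $O(\ell(\log d_{j-1}))=O(j+\ell(\Delta))$ awake rounds and $\operatorname{polylog} n$ rounds. Summing over the stages completes the proof. ∎

## 7 The lower bound

Fix an algorithm with awake complexity $A$, and let $d=\Delta-1$. Give each vertex an independent *input*: a uniform identifier in $[n^3]$, its private randomness, and a uniform order on its ports. Run the algorithm on the infinite $d$-regular tree. Define it arbitrarily on impossible histories, and stop every vertex after $A$ awake rounds.

**Lemma 9 (Few awake rounds imply locality).** *There is an integer $R$ with $\log^*R\le3A+\log^*d+O(1)$ such that, with probability at least $1-1/d$, the inputs within distance $R$ of a given vertex determine its output, whatever lies beyond.*

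*Proof.* For a vertex set $S$, define *exposure times* by induction on rounds. Set $\tau_S(u)=0$ for $u\notin S$. For $v\in S$, let $\tau_S(v)$ be the first awake round of $v$ that is later than $\tau_S(u)$ for some neighbor $u$. If there is none, set $\tau_S(v)=\infty$.

The same induction shows that the inputs in $S$ determine $\tau_S$. They also determine the behavior of each $v\in S$ up to and including the messages it sends in round $\tau_S(v)$. Enlarging $S$ cannot decrease exposure times.

Take $S$ to be the ball of radius $R-1$ around the given vertex. If that vertex is exposed, there is a path $v_0,\dots,v_R$ from outside $S$ to it, along which $v_1,\dots,v_R$ are awake at increasing times. There are at most $d^R$ paths. Fix one, and extend it by a vertex $v_{R+1}$.

*Blocks.* For an interval $I\subseteq[1,R]$, consider the vertices whose nearest path vertex has index in $I$. Write $\tau_I$ for the exposure times of this set. If the path carries increasing awake times, then $\tau_I(v_i)$ is finite for all $I$ and all $i\in I$.

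Every exposed $v_i$ has a path neighbor with a smaller exposure time. So the finite values $\tau_I(v_i)$ form a strictly increasing run followed by a strictly decreasing run.

Define
$$r_0=1,\qquad b_j=120A^2r_j(8d)^{8A^2r_j},\qquad r_{j+1}=b_jr_j,\qquad R=r_A.$$
Partition $[1,R]$ into nested blocks, with blocks of length $r_j$ at level $j$. A block $I$ with parent $I'$ is *lucky* if $\tau_I(v_i)=\tau_{I'}(v_i)<\infty$ for some $i\in I$.

Suppose the path carries increasing awake times. Each $v_i$ has $A+1$ nondecreasing exposure times, one per level, but at most $A$ awake rounds. So two consecutive levels agree. Hence, for some $j<A$, at least a $1/A$ fraction of the level-$j$ blocks are lucky.

Call a level-$(j+1)$ block *heavy* if at least $b_j/(2A)$ of its children are lucky. Then at least a $1/(2A)$ fraction of the level-$(j+1)$ blocks are heavy.

*Heavy blocks are rare.* The children of a block have independent, identically distributed lists of $r_j$ exposure times. In a heavy block, we can pick one time from each of $m=\lceil b_j/(4A)\rceil$ children so that the picks are strictly monotone.

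Fix $m$ children. Uniform picks from their lists are independent and identically distributed, so they strictly increase with probability at most $1/m!$. Thus some picks strictly increase with probability at most $r_j^m/m!$. Therefore
$$\Pr[\text{heavy}]\le2\binom{b_j}{m}\frac{r_j^m}{m!}\le2\left(\frac{120A^2r_j}{b_j}\right)^{b_j/(4A)}=2\,(8d)^{-2Ar_{j+1}}.$$

Different blocks of one level are heavy independently. So a $1/(2A)$ fraction of them is heavy with probability at most $4^R(8d)^{-R}$. A union bound over levels and paths gives $A\,2^{-R}\le1/d$.

Finally, $\log^*r_1\le A+\log^*d+O(1)$, and $r_{j+1}\le2^{2^{r_j}}$ for $j\ge1$. This gives the bound on $R$. ∎

*Proof of Theorem 2.* Suppose that $A<(\log^*n-\log^*\Delta)/3-C$ for a large constant $C$. Then $n\ge d^{10R}$. Consider two random graphs.

- $G_1$ is the union of $d$ random perfect matchings between two sides of size $m=\lfloor n/2\rfloor$.
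- $G_2$ has $d+1$ parts of size $\lfloor n/(d+1)\rfloor$, with a random perfect matching between every two parts.

Merge parallel edges, and add isolated vertices to reach $n$ vertices. In either graph, exploring a ball of radius $R$ meets a repeated vertex with probability $O(d^{2R+3}/n)$. So, with probability at least $0.9$, all but $n/d$ vertices have the ball of the $d$-regular tree.

One part of $G_2$, together with the isolated vertices, dominates it. Hence $\mathrm{OPT}(G_2)\le2n/d$.

In $G_1$, let $\beta=\ln d/(10d)$. Fix sets $X$ and $Y$ of size $\lfloor\beta m\rfloor$ on the left and right. The expected number of right vertices not dominated by $X\cup Y$ is at least $(1-\beta)^{d+1}m\ge md^{-1/5}$.

Expose the at most $m\ln d$ matching edges at $X$ one at a time. By a switching argument, each changes the conditional expectation by at most 2. Azuma's inequality shows that $X\cup Y$ dominates with probability at most $\exp(-\Omega(m/(d^{2/5}\ln d)))$. There are only $\exp(O(m\ln^2d/d))$ choices of $X$ and $Y$.

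We can therefore fix both graphs with the tree-like property and with $\mathrm{OPT}(G_1)=\Omega(n\ln d/d)$.

Let $\sigma$ be the probability that, in the tree, the inputs in the ball force its center to join the output. In a finite graph, identifiers collide with probability at most $1/n$, which changes the expected output size by at most one.

By Lemma 9, the expected output on $G_1$ has size at most $(\sigma+2/d)n$. So $\sigma=\Omega(\ln d/d)$. On $G_2$, conditioned on distinct identifiers, the expected output has size at least
$$\sigma n/2-1=\Omega(\ln d)\cdot\mathrm{OPT}(G_2).$$
For small $c$, this exceeds $c\log\Delta\cdot\mathrm{OPT}(G_2)$. ∎

## 8 Conclusions

In the sleeping LOCAL model, $O(1+\log^*n-\log^*\Delta)$ awake rounds give any fixed iterated logarithm of $\Delta$ as the expected approximation ratio for MDS. For large $\Delta$ and such ratios below $c\log\Delta$, this is optimal even with unlimited time.

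Three questions remain. The first is how much of this saving survives in the sleeping CONGEST model. The second is whether $O(\log^*n)$ awake rounds suffice for a constant ratio, since our stages each add $O(\mathrm{OPT})$ vertices. The third is whether Theorem 2 extends to every constant multiple of $\log\Delta$.

## References

1. N. Alon. On constant time approximation of parameters of bounded degree graphs. In *Property Testing*, Springer, 2010.
2. N. Alon and J. Spencer. *The Probabilistic Method*. Wiley.
3. J. Augustine, W. K. Moses Jr., and G. Pandurangan. Awake complexity of distributed minimum spanning tree. arXiv:2204.08385.
4. A. Balliu, P. Fraigniaud, D. Olivetti, and M. Rabie. Solving sequential greedy problems distributedly with sub-logarithmic energy cost. arXiv:2410.20499.
5. L. Barenboim and T. Maimon. Deterministic logarithmic completeness in the distributed sleeping model. DISC 2021.
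6. I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.
7. S. Chatterjee, R. Gmyr, and G. Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. PODC 2020.
8. F. Dufoulon, G. Pandurangan, and P. Robinson. Tight energy lower bounds for distributed graph algorithms. arXiv:2608.18992.
9. A. Filtser. Scattering and sparse partitions, and their applications. ICALP 2020.
10. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
11. M. Ghaffari, F. Kuhn, and H.-H. Su. Distributed MST and routing in almost mixing time. PODC 2017.
12. Ghaffari and Yeoh. SPAA 2026. Bounds quoted from [13].
13. H. Ji, S. Pai, and S. V. Pemmaraju. Approximating minimum dominating set with few awake rounds. arXiv:2608.19096.
14. L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC 2005.
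15. R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
16. F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 2016.
17. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

## Appendix A: Concentration bounds

The first bound is a special case of Talagrand's inequality [2, Theorem 7.7.1].

**Lemma 10.** *Let $\nu$ be a function of independent variables that changes by at most one when one variable changes. Suppose that whenever $\nu\ge b$, this can be certified by the values of $2Tb$ variables. Then*
$$\Pr[\nu\le m]\cdot\Pr[\nu\ge2m]\le e^{-m/(16T)}.$$

**Lemma 11.** *For each $\chi$ in a finite set $\mathcal X$, let $S_\chi$ be a sum of indicator functions of independent variables, with mean $\mu_\chi$. Suppose that each variable affects at most $g$ indicators of each sum. Then*
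$$\mathbb E\max_\chi(\mu_\chi/2-S_\chi)\le g\ln|\mathcal X|,\qquad\mathbb E\max_\chi(S_\chi-2\mu_\chi)\le g\ln|\mathcal X|.$$

*Proof.* Finner's inequality [10] states that $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^g)^{1/g}$ for nonnegative functions $F_i$ of independent variables, provided each variable affects at most $g$ of them. Apply it to the functions $e^{\mp I/g}$, where $I$ ranges over the indicators. This gives
$$\mathbb Ee^{-S_\chi/g}\le e^{-\mu_\chi/(2g)},\qquad\mathbb Ee^{S_\chi/g}\le e^{2\mu_\chi/g}.$$
If $\mathbb Ee^{Z_\chi/g}\le1$ for all $\chi$, then Jensen's inequality gives
$$\mathbb E\max_\chi Z_\chi\le g\ln\sum_\chi\mathbb Ee^{Z_\chi/g}\le g\ln|\mathcal X|.$$
Taking $Z_\chi=\mu_\chi/2-S_\chi$ and $Z_\chi=S_\chi-2\mu_\chi$ proves both claims. ∎
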